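\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\bar x}
\def\ou{\bar u}
\def\om{\bar m}
\def\og{\bar g}
\def\on{\bar\nu}
\def\tx{\tilde x}
\def\tm{\tilde m}
\def\e{\varepsilon}
\def\ph{\varphi}
\def\co{\operatorname{co}}
\def\dist{\operatorname{dist}}

\begin{document}
\begin{center}
{\bf A MAXIMUM PRINCIPLE FOR CONTROLLED SWEEPING PROCESSES\\ OVER NONCONVEX POLYHEDRA WITH REENTRANT CORNERS}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\sc Abstract.} We derive necessary optimality conditions for a free-endpoint Mayer problem governed by a perturbed sweeping process. The sweeping set is a fixed finite union of convex polyhedra, and the normal cone is Clarke's. At a reentrant corner such a set is not prox-regular, and a control need not determine a unique trajectory. For relaxed local minimizers with measurable controls we prove a normal maximum principle with a bounded adjoint arc, a constant Hamiltonian, and maximization over the whole unbounded velocity set. A qualification condition is imposed only at the times when the trajectory is at a reentrant point: either the system is controllable transversally to the corner, or the trajectory passes the corner at a linear rate and with a unique exit. For a convex polyhedron this condition is void and relaxation is automatic. The theorem of Colombo, Mordukhovich and Nguyen then follows, with one constant corrected, without its bounded variation, linear independence and rank assumptions. If the perturbation is ${\cal C}^1$ in the state and its convexified range has interior points, we also obtain a Fritz John version that needs no condition at the corners and has a finitely additive adjoint. Examples show that in general the adjoint cannot be taken of bounded variation in the first theorem, or integrable in the second.}

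\section{Introduction and Problem Formulation}

We study the following problem $(P)$: minimize
\begin{equation}\label{cost}
J[x,u]:=\ph\big(x(T)\big)
\end{equation}
over absolutely continuous arcs $x\colon[0,T]\to C$ and measurable controls $u(\cdot)$ such that
\begin{equation}\label{dyn}
\dot x(t)\in-N\big(x(t);C\big)+g\big(x(t),u(t)\big),\quad u(t)\in U\subset\R^d\ \text{ a.e.},\qquad x(0)=x_0\in C.
\end{equation}
The set $C\subset\R^n$ is a {\em polyhedral set}, that is,
\begin{equation}\label{C}
C=C^1\cup\ldots\cup C^k
\end{equation}
with closed convex polyhedra $C^i$ of arbitrary dimensions. By $N(x;C)$ we denote the Clarke normal cone, which is the closed convex hull of all limits of proximal normals at points tending to $x$. This is the cone used in the existence theory of sweeping processes over general closed sets \cite{ben,cg,th}. For convex $C$ it is the normal cone of convex analysis.

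Colombo, Mordukhovich and Nguyen \cite[Theorem~7.1]{cmn} obtained necessary conditions for $(P)$ when $C$ is a single {\em convex} polyhedron. They assume that the optimal control has bounded variation, that the active normals are linearly independent (LICQ), and that $\nabla_ug$ has full rank. Their maximization condition is linearized in $u$. Maximum principles for measurable controls have been proved by penalization, for smooth sets in \cite{ac} and for intersections of smooth sets in \cite{pfs,nz,cz,bbr}. The last four papers impose diagonal dominance conditions on the Gram matrix of the active normals. The most recent of them, by Bettiol, Bruneau and Rouot \cite{bbr}, allows moving sets, endpoint constraints and free end-times. Discrete approximations have been extended to prox-regular sets in \cite{cm,cmnp}.

In all these works, and in every other maximum principle for sweeping processes known to us, the sweeping set is prox-regular along the optimal trajectory. A polyhedral set is prox-regular only where it is locally convex. Hence the existing theory does not reach the corners of an L-shaped room or of a polyhedral obstacle. The dynamics behaves differently at such corners. For instance, if
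\begin{equation}\label{L}
C=\{x\in\R^2\mid x_1\ge0\}\cup\{x\in\R^2\mid x_2\ge0\},
\end{equation}
$g\equiv(-1,-1)$ and $x_0=0$, then the state may wait at the corner for any length of time and afterwards slide along either wall. Uniqueness and continuous dependence are lost, and so are the monotonicity estimates that bound the adjoint arcs of penalized problems.

Our goal is to remove the convexity of the polyhedron from the theorem of \cite{cmn}. The main result, Theorem~\ref{main}, is a normal maximum principle for relaxed local minimizers over the sets \eqref{C}. Its qualification condition (H3) concerns only the times when the trajectory is at a reentrant point. Under the controllability alternative in (H3) there may be infinitely many such times, and they may fill a set of positive measure. This distinguishes the result from hybrid and regional maximum principles such as \cite{dk,bbt}, which deal with finitely many switchings. For convex $C$ we recover the conditions of \cite{cmn} in a stronger form and without the three assumptions listed above. Theorem~\ref{fj} dispenses with (H3) when $g$ is ${\cal C}^1$ in $x$ and $\co g(x,U)$ has interior points, at the price of a finitely additive and possibly abnormal multiplier. We do not treat curved or moving sets, or endpoint constraints.

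The proof does not regularize the normal cone. We show that an arc which satisfies \eqref{dyn} up to a small defect can be corrected to a true trajectory by changing the control and the clock, with an error proportional to the defect. The adjoint arc is then a functional on defects given by the Hahn--Banach theorem. Several ingredients are borrowed. The passage from such an estimate to normal multipliers is Clarke's calmness principle \cite{cl}. The clock was used as a control by Dubovitskii and Milyutin, whose theory of irregular mixed constraints also involves finitely additive multipliers; see \cite{dm}. Normal controllability is a standard hypothesis for Hamilton--Jacobi equations on stratified domains \cite{bc}. Our branches imitate the piecewise approach to programs with complementarity constraints \cite{ss}. At convex points we use the Lipschitz continuity of the polyhedral Skorokhod map \cite{di,kv}.

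Section~2 contains the assumptions and the geometric preliminaries. The correction theorem is proved in Section~3, and the problem is linearized in Section~4. The optimality conditions are derived in Section~5. Section~6 solves a problem with a reentrant corner and shows that the regularity of the adjoints cannot be improved to that of the convex case.

\section{Standing Assumptions and Basic Notions}

For $x\in C$ there is a unique cone $C_x$, itself a polyhedral set, such that $C$ and $x+C_x$ coincide in an open ball centered at $x$. We call such a ball a {\em conic ball} of $x$. Put
\[
L(x):=\{v\in\R^n\mid C_x+\R v=C_x\},\qquad R:=\{x\in C\mid C_x\text{ is not convex}\}.
\]
The subspace $L(x)$ consists of the directions along the face or edge through $x$, and it equals $\R^n$ at interior points. The set $R$ of {\em reentrant points} is closed.

\begin{lemma}\label{geo} Every polyhedral set $C$ has the following properties.

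{\bf(a)} If $x'\in C$ lies in a conic ball of $x$, then $L(x)\subset L(x')$ and $N(x';C)\subset N(x;C)\subset L(x)^\perp$. Inside this ball, translations by vectors of $L(x)$ preserve $C$, $R$ and the normal cones.

{\bf(b)} If $\dot x\in f-N(x;C)$ a.e.\ with $f$ integrable, then $|\dot x|^2=\la f,\dot x\ra$, and so $|\dot x|\le|f|$, a.e. The inclusion is preserved under uniform convergence of $x$ combined with weak$^*$ convergence of $f$ in $L^\infty$. For a bounded Carath\'eodory function $f(t,x)$, it has a solution from every initial point in $C$.

{\bf(c)} There are $c_0\ge1$ and $r_0>0$ such that any $x,x'\in C$ with $|x-x'|\le r_0$ are joined in $C$ by a path of length at most $c_0|x-x'|$. If moreover $c_0|x-x'|<\dist(x,R)$, then
\begin{equation}\label{mon}
\la\nu-\nu',x-x'\ra\ge0\quad\text{for all }\nu\in N(x;C),\ \nu'\in N(x';C).
\end{equation}
\end{lemma}

\begin{proof} (a) A proximal normal to the cone $C_x$ at $z$ is also a proximal normal at $sz$ for all $s>0$, and it is orthogonal to $L(x)$. This gives the inclusions for the normal cones. The other assertions follow from the definition of $L(x)$.

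(b) The hyperplanes defining the $C^i$ divide $\R^n$ into finitely many relatively open cells, and the directions parallel to the cell of $x\in C$ belong to $L(x)$. For a.e.\ $t$ the velocity $\dot x(t)$ is parallel to the cell of $x(t)$. By (a) it is orthogonal to $N(x(t);C)$, which gives the identity. If $x_j\to x$ uniformly, then for each $t$ we have $N(x_j(t);C)\subset N(x(t);C)$ for large $j$. The latter cone is closed and convex, so the closure property follows from Mazur's lemma. The same argument applies to the equi-Lipschitz catching-up polygons, in which $x^{j+1}$ is a point of $C$ nearest to $x^j+\int_{t_j}^{t_{j+1}}f(t,x^j)dt$. This proves existence.

(c) Let $r_0$ be smaller than the distance between any two disjoint sets $C^i$. If $x\in C^i$, $x'\in C^j$ and $|x-x'|\le r_0$, then $C^i\cap C^j\ne\emptyset$. Hoffman's error bound gives $z\in C^i\cap C^j$ with $|z-x|\le c|x-x'|$, and we take the path $[x,z]\cup[z,x']$.

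Suppose that the closed ball $B$ with center $x$ and radius $c_0|x-x'|$ misses $R$. The component of $C\cap B$ containing this path is closed, connected and locally convex. By the Tietze--Nakajima theorem \cite{val}, every such subset of $\R^n$ is convex. Thus $[x,x']\subset C$. Since $C$ is convex near $x$ and near $x'$, we get \eqref{mon}.
\end{proof}

We use the following known estimate \cite{di,kv}. For a convex polyhedron $D$ there is a constant $c$ such that any solutions of $\dot x_i\in f_i-N(x_i;D)$, $i=1,2$, with integrable $f_i$ satisfy
\begin{equation}\label{sk}
\max_{[a,t]}|x_1-x_2|\le c\Big(|x_1(a)-x_2(a)|+\max_{a\le s\le t}\Big|\int_a^s(f_1-f_2)\,dr\Big|\Big).
\end{equation}
If $D$ has no interior points, one applies it in the affine hull of $D$.

Fix a feasible pair $(\ox,\ou)$ and write
\[
\og(t):=g\big(\ox(t),\ou(t)\big),\qquad\on(t):=\og(t)-\dot{\ox}(t)\in N\big(\ox(t);C\big).
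\]
The first two assumptions are in force throughout.\\[1ex]
{\bf(H1)} The set $U\ne\emptyset$ is compact, and $\ph$ is Lipschitz continuous near $\ox(T)$.\\
{\bf(H2)} The mapping $g$ is continuous on $\R^n\times U$ and Lipschitz in $x$ on bounded sets, uniformly in $u$. For a.e.\ $t$ the derivative $A(t):=\nabla_xg(\ox(t),\ou(t))$ exists.\\[1ex]
Only arcs uniformly close to $\ox$ matter below. After a cutoff we may therefore suppose that a constant $M$ bounds both $|g|$ and its Lipschitz modulus in $x$ on all of $\R^n\times U$. In particular, $\dot{\ox}$, $\on$ and $A$ are bounded.

\begin{definition}\label{times} Let $t^*\in[0,T]$ and $x^*:=\ox(t^*)$. The time $t^*$ is {\sc convex} if $x^*\notin R$. It is {\sc controllable} if
\begin{equation}\label{ctr}
0\in{\rm int}\big(\co g(x^*,U)+L(x^*)\big).
\end{equation}
It is a {\sc regular passage} if $x^*\in R$ and the following two conditions hold.

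{\bf(a)} There is $\kappa>0$ such that $\dist(\ox(t),R)\ge\kappa|t-t^*|$ for all $t$ near $t^*$.

{\bf(b)} If $t^*<T$ and $f$ is a weak$^*$ limit in $L^\infty(0,1)$ of functions $s\mapsto\og(t^*+r_js)$ with $r_j\downarrow0$, then the problem $\dot z\in f-N(z;C_{x^*})$, $z(0)=0$, has only one solution on $[0,1]$.
\end{definition}

\noindent{\bf(H3)} Every $t\in[0,T]$ is convex, or controllable, or a regular passage.\\[1ex]
This assumption holds for every feasible pair if $C$ is convex. It also holds, for every polyhedral set, if $0\in{\rm int}\co g(x,U)$ at the reentrant points. If $\ou$ has a right limit at $t^*$, then (b) involves just one constant vector $f$. At an edge of codimension two, the passage condition can be checked from the data alone.

\begin{proposition}\label{edge} Let $x^*=\ox(t^*)\in R$ and $\dim L(x^*)=n-2$. If $\co g(x^*,U)$ does not meet $N(x^*;C)+L(x^*)$, then $t^*$ is a regular passage.
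\end{proposition}

\begin{proof} Separation gives $w\perp L(x^*)$ such that $\la w,\cdot\ra\le0$ on $N(x^*;C)$ and $\la w,\cdot\ra\ge2$ on $g(x^*,U)$. By Lemma~\ref{geo}(a), $\la w,\dot{\ox}\ra\ge1$ a.e.\ near $t^*$. We have $C_{x^*}=L(x^*)\oplus D$ with a planar polyhedral cone $D$, which is locally convex away from its vertex. Thus $R$ coincides with $x^*+L(x^*)$ near $x^*$, and (a) follows.

Each $f$ in (b) takes its values in $\co g(x^*,U)$. Hence all the solutions lie in $D^+:=\{z\in C_{x^*}\mid\la w,z\ra>0\}$ for $s>0$. Every proximal normal to $C_{x^*}$ has a nonpositive product with $w$, so the distance to $C_{x^*}$ does not increase in the direction $w$. Thus $D+\R_+w=D$. It follows that $D\cap\{\la w,\cdot\ra>0\}$ is a single sector containing $w$, and so $D^+$ is convex. The normal cone mapping is therefore monotone on $D^+$, which gives uniqueness.
\end{proof}

So at an edge, (H3) can fail only if some convexified control can balance the state on the edge while \eqref{ctr} is violated.

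We now specify the notion of minimizer. A {\em weighted control} is a finite sum $m(t)=\sum_i\rho_i(t)\delta_{u_i(t)}$ of Dirac measures, where the $u_i(t)\in U$ are measurable and the weights $\rho_i\ge0$ are integrable. We put
\[
g(x,m):=\sum_i\rho_ig(x,u_i),\qquad d(m):=\int_0^T\sum_i\rho_i(t)\,dt,\qquad\om(t):=\delta_{\ou(t)},
\]
extend $g(x,\cdot)$ linearly to signed sums, and write $\|\cdot\|$ for the total variation norm. A {\em weighted process} is a pair $(x,m)$ with $\dot x\in g(x,m)-N(x;C)$ a.e. The control and the process are called {\em relaxed} if $\sum_i\rho_i\equiv1$. In general $\sum_i\rho_i$ is the speed of a clock, and $d(m)$ is the elapsed time. By the theorems of Carath\'eodory and Filippov, every measurable selection of $\co g(x(t),U)$ has the form $g(x(t),m(t))$ with a relaxed control $m$.

\begin{definition}\label{min} The pair $(\ox,\ou)$ is a {\sc relaxed local minimizer} of $(P)$ if there is $\e>0$ such that $\ph(\ox(T))\le\ph(x(T))$ for all relaxed processes with $x(0)=x_0$ and
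\begin{equation}\label{loc}
\int_0^T\Big(|\dot x-\dot{\ox}|^2+\sum_i\rho_i|u_i-\ou|^2\Big)dt<\e.
\end{equation}
If this is required only for ordinary controls $m=\delta_u$, the pair is a {\sc $W^{1,2}\times L^2$-local minimizer}.
\end{definition}

If the sets $g(x,U)$ are convex, then every global minimizer is a relaxed local minimizer by Filippov's theorem. If $C$ is convex, nothing more is required of $g$.

\begin{proposition}\label{relax} If $C$ is convex, then every $W^{1,2}\times L^2$-local minimizer is a relaxed local minimizer.
\end{proposition}

\begin{proof} By \eqref{sk} and Gronwall's lemma, trajectories are unique, and $u_j\to u$ in $L^2$ implies $x_j\to x$ uniformly. Then $g(x_j,u_j)\to g(x,u)$ in $L^2$ and $\dot x_j\to\dot x$ weakly. The identity in Lemma~\ref{geo}(b) gives the convergence of the $L^2$ norms of $\dot x_j$, so $x_j\to x$ in $W^{1,2}$. Hence $\ou$ is optimal among all ordinary controls with $\int|u-\ou|^2dt<\e'$, for some $\e'>0$.

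Let a relaxed process $(x,m)$ satisfy \eqref{loc} with $\e'$. The chattering lemma \cite{war} provides ordinary controls $v_j$ such that $\int_0^t\psi(s,v_j)ds\to\int_0^t\sum_i\rho_i\psi(s,u_i)ds$ uniformly in $t$ for every bounded Carath\'eodory function $\psi$. Thus $\int|v_j-\ou|^2dt<\e'$ for large $j$, and by \eqref{sk} the trajectories of $v_j$ converge uniformly to $x$. Therefore $\ph(\ox(T))\le\ph(x(T))$.
\end{proof}

Relaxed minimizers are defined differently in \cite[Definition~2.2]{cmn}. The continuity just proved and the density of step controls show that they are $W^{1,2}\times L^2$-local minimizers. So Proposition~\ref{relax} covers them too.

\section{Correction of Approximate Trajectories}

An {\em approximate process} is a triple $(x,m,e)$ consisting of an absolutely continuous arc in $C$, a weighted control, and an integrable {\em defect} $e$ such that
\[
\dot x\in g(x,m)-N(x;C)+e\quad\text{a.e.}
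\]
Let $I$ be a finite, possibly empty, union of closed intervals consisting of convex times. We measure defects by the norm
\[
\|e\|_I:=\int_{[0,T]\setminus I}|e|\,dt+\max_{0\le t\le T}\Big|\int_{[0,t]\cap I}e\,ds\Big|\le\|e\|_{L^1}.
\]
Denote by $Z$ the set of times that are neither convex nor controllable. It is closed by Lemma~\ref{geo}(a) and the continuity of $g$. Under (H3) its points are isolated, because of Definition~\ref{times}(a), and so $Z$ is finite.

\begin{theorem}\label{corr} Assume {\rm(H1)--(H3)}. There are $\e\in(0,1)$ and $c>0$ with the following property. Let $(x,m,e)$ be an approximate process such that
\begin{equation}\label{small}
x(0)=x_0,\qquad x(t)-\ox(t)\in L\big(\ox(t)\big)\ \text{ for }t\in Z,\qquad|\dot x-\dot{\ox}|+\|m-\om\|+|e|\le\e\ \text{ a.e.}
\end{equation}
Then there is a weighted process $(\tx,\tm)$ with $\tx(0)=x_0$ and
\[
\max_{[0,T]}|\tx-x|+\int_0^T\|\tm-m\|\,dt\le c\|e\|_I.
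\]
\end{theorem}

The corrective controls come from the next lemma.

\begin{lemma}\label{sel} Let \eqref{ctr} hold, and let $\Pi$ be the orthogonal projection onto $L(x^*)^\perp$. There are $u_1,\ldots,u_l\in U$, a constant $c$, and a continuous mapping $\rho(x,v)\in\R^l_+$, defined for $x$ near $x^*$ and $v\in L(x^*)^\perp$, such that
\[
\sum_i\rho_i(x,v)\,\Pi g(x,u_i)=v\quad\text{and}\quad|\rho(x,v)|\le c|v|.
\]
\end{lemma}

\begin{proof} Choose the $u_i$ so that the vectors $\Pi g(x^*,u_i)$ positively span $L(x^*)^\perp$, and put $G(x)\rho:=\sum_i\rho_i\Pi g(x,u_i)$. The kernel of $G(x^*)$ contains a vector $\rho^0$ with positive components. Near $x^*$ the map $G(x)$ has a continuous right inverse $G(x)^+$. The vector $\rho^0(x):=\rho^0-G(x)^+G(x)\rho^0$ belongs to $\ker G(x)$, and its components stay positive and bounded away from zero. Take $\rho(x,v):=G(x)^+v+c'|v|\rho^0(x)$ with $c'$ large.
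\end{proof}

\begin{proof}[Proof of Theorem~\ref{corr}] Call an interval $[a,b]$ {\em good} if there are $\e,c>0$ such that the following holds. For every approximate process satisfying \eqref{small} and every $x_a\in C$ with $|x_a-x(a)|\le\e$, there is a weighted process on $[a,b]$ with $\tx(a)=x_a$ and
\[
\max_{[a,b]}|\tx-x|+\int_a^b\|\tm-m\|\,dt\le c\delta,\qquad\text{where }\ \delta:=|x_a-x(a)|+\|e\|_I\le(1+T)\e.
\]
If $\delta=0$ we can take $(x,m)$ itself, so we suppose that $\delta>0$.

The union of two adjacent good intervals is good. By compactness it suffices to show, for each $t^*$, that all sufficiently short intervals $[a,b]$ having $t^*$ as an endpoint are good. Put $x^*:=\ox(t^*)$. We take the interval so short, and then $\e$ so small, that all the arcs below stay in a small conic ball of $x^*$. Note that trajectories with the control $m$ exist and have speed at most $2M$, by Lemma~\ref{geo}(b).

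\smallskip\noindent{\bf Case 1:} {\em $t^*$ is convex.} Take $\tm:=m$, and let $\tx$ be a corresponding trajectory from $x_a$. Both $x$ and $\tx$ are swept by the convex polyhedron $x^*+C_{x^*}$. Since $|\int_a^te\,ds|\le2\|e\|_I$, estimate \eqref{sk} and Gronwall's lemma give $|\tx-x|\le c\delta$.

In the remaining cases $t^*\notin I$. We may thus suppose that $[a,b]\cap I=\emptyset$, so that
\[
|x_a-x(a)|+\int_a^b|e|\,dt\le\delta.
\]

\noindent{\bf Case 2:} {\em $t^*$ is controllable and not convex.} We first move the initial error into the defect. Let $\e$ be so small that $\delta\le\min\{r_0,b-a\}$. On $[a,a+\delta]$ replace $x$ by a Lipschitz parametrization of the path from $x_a$ to $x(a)$ given by Lemma~\ref{geo}(c), followed by the arc $x|_{[a,a+\delta]}$. On this interval replace $m$ by $0$, and $e$ by the velocity of the new arc. The result is an approximate process that starts at $x_a$. The changes of $x$ in the uniform norm, and of $m$ and $e$ in $L^1$, are $O(\delta)$. We keep the notation $(x,m,e)$ for the new process.

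Next we cancel the part of the defect transversal to $L(x^*)$. With the notation of Lemma~\ref{sel}, define for small $\ell\in L(x^*)$
\[
h(t,\ell):=g(x+\ell,m)-g(x,m)-e,\qquad\hat\rho(t,\ell):=\rho\big(x+\ell,-\Pi h(t,\ell)\big),
\]
and solve
\[
\dot\ell=h(t,\ell)+\sum_i\hat\rho_i(t,\ell)\,g(x+\ell,u_i),\qquad\ell(a)=0.
\]
The right-hand side is a Carath\'eodory function with values in $L(x^*)$ and norm at most $c(|\ell|+|e|)$. So there is a solution on $[a,b]$ with $|\ell|\le c\delta$ and $\int_a^b|\hat\rho|\,dt\le c\delta$. Put
\[
\tx:=x+\ell,\qquad\tm:=m+\sum_i\hat\rho_i\delta_{u_i}.
\]
By Lemma~\ref{geo}(a) we have $\tx(t)\in C$ and
\[
g(\tx,\tm)-\dot{\tx}=g(x,m)+e-\dot x\in N(x;C)=N(\tx;C).
\]
Thus $(\tx,\tm)$ is the required weighted process.

\smallskip\noindent{\bf Case 3:} {\em $t^*\in Z$.} By (H3) this is a regular passage. By \eqref{small}, the vector $\ell:=x(t^*)-x^*$ lies in $L(x^*)$, and $|x(t)-\ell-\ox(t)|\le\e|t-t^*|$. Near $x^*$ the distance to $R$ is invariant under translation by $\ell$. So for $\e\le\kappa/2$ we get
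\begin{equation}\label{rate}
\dist\big(x(t),R\big)\ge\tfrac\kappa2|t-t^*|\quad\text{on }[a,b].
\end{equation}
Put $c_1:=\exp(2MT)$ and $c_2:=4c_0c_1/\kappa$. We shall use the following fact twice.
\begin{itemize}
\item[$(*)$] Let $\tx$ be a trajectory with the control $m$ on $[a',b']\subset[a,b]$, and let $0<\delta'\le r_0/(2c_1)$. Suppose that $|\tx(a')-x(a')|+\int_{a'}^{b'}|e|\,dt\le\delta'$ and that $|t-t^*|\ge c_2\delta'$ on $[a',b']$. Then $|\tx-x|\le c_1\delta'$ on $[a',b']$.
\end{itemize}
Indeed, \eqref{rate} gives $\dist(x(t),R)\ge2c_0c_1\delta'$. As long as $|\tx-x|<2c_1\delta'$, inequality \eqref{mon} applies and yields $\frac d{dt}|\tx-x|\le2M|\tx-x|+|e|$. Hence $|\tx-x|\le c_1\delta'$, and the threshold $2c_1\delta'$ is never reached.

{\em Arrival: $b=t^*$.} Follow a trajectory with the control $m$ from $x_a$ until the time $\max\{a,t^*-c_2\delta\}$, and apply $(*)$ with $\delta'=\delta$. From then on stop the clock, that is, put $\tm:=0$ and keep $\tx$ constant. The remaining interval has length at most $c_2\delta$, so both errors are $O(\delta)$.

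{\em Departure: $a=t^*$.} Take $\tm:=m$, and let $\tx$ be any corresponding trajectory from $x_a$. We claim that there is $\theta\in(0,1/(2c_2)]$, independent of the process, such that
\begin{equation}\label{exit}
\Big[\e\le\theta,\ \ 0<r\le\theta,\ \ |x_a-x(t^*)|\le\theta r\Big]\ \Longrightarrow\ |\tx(t^*+r)-x(t^*+r)|\le\frac r{2c_2}.
\end{equation}
If not, take counterexamples $x_j,m_j,\tx_j,r_j$ with $\theta_j\to0$, and set for $0\le s\le1$
\[
z_j(s):=\frac{\tx_j(t^*+r_js)-x_j(t^*)}{r_j},\qquad\bar z_j(s):=\frac{\ox(t^*+r_js)-x^*}{r_j}.
\]
Since $x_j(t^*)-x^*\in L(x^*)$, both arcs are swept by the cone $C_{x^*}$. The forcing term of $\bar z_j$ is $\og(t^*+r_js)$, and that of $z_j$ differs from it by $o(1)$ in $L^\infty$. Moreover $z_j(0)\to0$. Along a subsequence the forcing terms converge weakly$^*$ to the same $f$, and the arcs converge uniformly. By Lemma~\ref{geo}(b) both limits solve the problem in Definition~\ref{times}(b), so they coincide. By \eqref{small},
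\[
r_j^{-1}|\tx_j(t^*+r_j)-x_j(t^*+r_j)|\le|z_j(1)-\bar z_j(1)|+\theta_j\to0,
\]
which is a contradiction. This proves \eqref{exit}.

Now put $r:=\delta/\theta$, which is as small as we please when $\e$ is small. On $[t^*,t^*+r]$ the bounds on the speeds give $|\tx-x|\le c\delta$. By \eqref{exit} and the inequality $\delta=\theta r\le r/(2c_2)$, assertion $(*)$ applies on $[t^*+r,b]$ with $\delta'=r/c_2$. Hence $|\tx-x|\le c\delta$ there as well.
\end{proof}

The corrected process runs on its own clock. The next lemma, which does not use (H3), compares it with the minimizer.

\begin{lemma}\label{clock} Let $(\ox,\ou)$ be a relaxed local minimizer. There are $\e,c>0$ such that
\[
\ph\big(x(T)\big)+c|d(m)-T|\ge\ph\big(\ox(T)\big)
\]
for every weighted process with $x(0)=x_0$ and $\max|x-\ox|+\int_0^T\|m-\om\|\,dt\le\e$.
\end{lemma}

\begin{proof} Put $\tau(s):=\int_0^s\|m\|\,dr$, so that $|\tau(s)-s|\le\e$. By Lemma~\ref{geo}(b), $|\dot x|\le M\dot\tau$. Hence $x=\hat x\circ\tau$ with an $M$-Lipschitz arc $\hat x$ on $[0,d(m)]$. The map $s(t):=\min\tau^{-1}(t)$ carries the Lebesgue measure to $\dot\tau(s)ds$. Since $N(x;C)$ is a cone, $\hat x$ is a trajectory of the relaxed control $\hat m(t):=m(s(t))/\|m(s(t))\|$. Restrict this process to $[0,T]$, or extend it to $[0,T]$ with a constant control. Then
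\[
|\hat x(T)-x(T)|\le M|d(m)-T|\quad\text{and}\quad\max|\hat x-\ox|\le c\e.
\]
It remains to show that the integral \eqref{loc} for $(\hat x,\hat m)$ tends to zero along any sequence of such processes with $\e\to0$.

For a bounded continuous function $v\colon\R\to\R^d$, the change of variables gives
\[
\int_0^T\!\!\int_U|u-v(t)|^2\hat m(t)(du)\,dt=\int_0^T\!\!\int_U|u-v(\tau(s))|^2m(s)(du)\,ds+o(1)\to\int_0^T|\ou-v|^2ds.
\]
Approximating $\ou$ by $v$ in $L^2$ shows that the control term in \eqref{loc} tends to zero. Consequently $g(\hat x,\hat m)\to\og$ in $L^2$. The velocities converge weakly, and by Lemma~\ref{geo}(b) their $L^2$ norms converge. So $\hat x\to\ox$ in $W^{1,2}$.
\end{proof}

\section{Linearization along Branches}

The graph of the normal cone mapping is not convex, so we linearize along its convex pieces.

\begin{definition} A {\sc branch} consists of convex sets $S(t)\subset C$ and a measurable family of closed convex cones $K(t)$ such that, for a.e.\ $t$,
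\[
\ox(t)\in S(t)\quad\text{and}\quad\on(t)\in K(t)\subset N(x;C)\ \text{ for all }x\in S(t).
\]
The {\sc basic branch} is $S(t)=\{\ox(t)\}$, $K(t)=N(\ox(t);C)$.
\end{definition}

Fix a branch. For $v\in\R^n$ put
\[
O_v:=\{t\in[0,T]\mid v\in L(\ox(t))\}.
\]
This set is relatively open by Lemma~\ref{geo}(a). We consider two kinds of Lipschitz arcs $y$ with $y(0)=0$.
\begin{itemize}
\item A {\em tangential variation} has the form $y(t)=\alpha(t)v$, where the support of $\alpha$ is contained in $O_v$.
\item A {\em branch variation} satisfies $\ox(t)+y(t)\in S(t)$ a.e.\ and $y(t)\in L(\ox(t))$ for all $t\in Z$.
\end{itemize}
An {\em elementary variation} is a triple of one of the forms
\[
(y,0,0),\qquad(0,m-\om,0),\qquad(0,0,\nu-\on).
\]
Here $y$ is a tangential or branch variation, $m$ is a weighted control with bounded weights and $d(m)=T$, and $\nu$ is a bounded measurable selection of $K$. Let $\cal W$ be the convex cone generated by the elementary variations. For $w=(y,\mu,\zeta)\in\cal W$ define the linearized defect
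\[
\Lambda w:=\dot y-Ay-g(\ox,\mu)+\zeta\in L^\infty.
\]

Given elementary variations $w_1,\ldots,w_l$ and $\theta\in\R^l_+$, put
\[
w_\theta:=\sum_i\theta_iw_i,\qquad(x_\theta,m_\theta,\nu_\theta):=(\ox,\om,\on)+w_\theta,\qquad e_\theta:=\dot x_\theta-g(x_\theta,m_\theta)+\nu_\theta.
\]

\begin{lemma}\label{lin} For every $\e>0$ and all sufficiently small $\theta$, the triple $(x_\theta,m_\theta,e_\theta)$ is an approximate process satisfying \eqref{small} and $d(m_\theta)=T$. Moreover $\|e_\theta-\Lambda w_\theta\|_{L^1}=o(|\theta|)$. The last relation holds in $L^\infty$ if $\nabla_xg$ exists and is continuous on $\R^n\times U$.
\end{lemma}

\begin{proof} Let $\sum_i\theta_i\le1$. By convexity, $m_\theta$ is a weighted control with $d(m_\theta)=T$, and $\nu_\theta(t)\in K(t)$. Let $x'_\theta$ be $x_\theta$ with the tangential terms omitted. Then $x'_\theta(t)\in S(t)$ a.e., so $x'_\theta$ lies in $C$ and $\nu_\theta\in N(x'_\theta;C)$ a.e.

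Fix $t_0$. Each tangential term either vanishes near $t_0$ or takes its values in $L(\ox(t_0))$. By Lemma~\ref{geo}(a), we have $x_\theta(t)\in C$ and $N(x_\theta(t);C)=N(x'_\theta(t);C)$ for $t$ near $t_0$ and small $\theta$. By compactness this holds on all of $[0,T]$, so the triple is an approximate process.

Finally, with $y_\theta:=x_\theta-\ox$, we have uniformly in $t$
\[
e_\theta-\Lambda w_\theta=-\big[g(\ox+y_\theta,\ou)-g(\ox,\ou)-Ay_\theta\big]+O(|\theta|^2).
\]
The bracket is $O(|\theta|)$ uniformly, which gives \eqref{small}. It is $o(|\theta|)$ for a.e.\ $t$, and hence in $L^1$ by dominated convergence. It is $o(|\theta|)$ uniformly if $\nabla_xg$ is continuous.
\end{proof}

From now on $\partial\ph$ denotes the limiting (Mordukhovich) subdifferential, as in \cite{cmn}.

\begin{lemma}\label{hb} Let $\|\cdot\|_*$ be a norm on $L^\infty([0,T];\R^n)$, and let $c>0$. Suppose that for every finite family of elementary variations
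\begin{equation}\label{calm}
\ph\big(x_\theta(T)\big)+c\|\Lambda w_\theta\|_*\ge\ph\big(\ox(T)\big)-o(|\theta|)\quad\text{as }\theta\to0\text{ in }\R^l_+.
\end{equation}
Then there are $\xi\in\partial\ph(\ox(T))$ and a linear functional $Q$ with $|Q(e)|\le c\|e\|_*$ such that
\begin{equation}\label{mult}
\la\xi,y(T)\ra+Q(\Lambda w)\ge0\quad\text{for all }w=(y,\mu,\zeta)\in\cal W.
\end{equation}
\end{lemma}

\begin{proof} Write $x_\theta(T)=\ox(T)+B\theta$. Let $h(\theta)$ equal $c\|\Lambda w_\theta\|_*$ on $\R^l_+$ and $+\infty$ elsewhere, so that $h$ is convex and lower semicontinuous. By \eqref{calm}, zero is a regular subgradient of $\theta\mapsto\ph(\ox(T)+B\theta)+h(\theta)$ at the origin. Since $\ph$ is Lipschitz, the sum and chain rules \cite[10.6 and 10.9]{rw} give $0\in B^*\partial\ph(\ox(T))+\partial h(0)$. So some $\xi\in\partial\ph(\ox(T))$ satisfies
\begin{equation}\label{xi}
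\la\xi,y(T)\ra+c\|\Lambda w\|_*\ge0
\end{equation}
for all $w=w_\theta$. The set of such $\xi$ is compact, and it shrinks when the family is enlarged. Hence a single $\xi$ satisfies \eqref{xi} on all of $\cal W$.

The function
\[
\pi(e):=\inf_{w\in\cal W}\big\{\la\xi,y(T)\ra+c\|\Lambda w-e\|_*\big\}
\]
is sublinear, and $|\pi(e)|\le c\|e\|_*$ by \eqref{xi}. The Hahn--Banach theorem gives a linear $Q$ with $-Q\le\pi$. Since $\pi(\Lambda w)\le\la\xi,y(T)\ra$, we obtain \eqref{mult}.
\end{proof}

\section{Optimality Conditions for the Controlled Sweeping Process}

\begin{theorem}\label{main} Let $C$ be any finite union of convex polyhedra, and let $(\ox,\ou)$ be a relaxed local minimizer of $(P)$ satisfying {\rm(H1)--(H3)}. Choose any branch $(S,K)$ and any finite union $I$ of closed intervals of convex times. Then there are a Lipschitz arc $p$, a function $q\in L^\infty([0,T];\R^n)$ and a constant $H$ with the following properties.
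\begin{itemize}
\item[\bf(i)] The {\sc adjoint equation and transversality condition:}
\begin{equation}\label{adj}
\dot p(t)=-\nabla_xg\big(\ox(t),\ou(t)\big)^*q(t)\ \text{ a.e.},\qquad-p(T)\in\partial\ph\big(\ox(T)\big).
\end{equation}
For every $v\in\R^n$, the function $\la q-p,v\ra$ is a.e.\ constant on each component of $O_v$. The constant is zero if the component contains $T$.
\item[\bf(ii)] The {\sc maximization condition with a constant Hamiltonian:}
\begin{equation}\label{max}
\big\la q(t),g(\ox(t),\ou(t))\big\ra=\max_{u\in U}\big\la q(t),g(\ox(t),u)\big\ra=H\quad\text{a.e.}
\end{equation}
\item[\bf(iii)] The {\sc complementarity and sign conditions:} for a.e.\ $t$,
\begin{equation}\label{comp}
\la q(t),\on(t)\ra=0\quad\text{and}\quad\la q(t),\nu\ra\ge0\ \text{ for all }\nu\in K(t).
\end{equation}
Moreover $\int_0^T\la q-p,\dot y\ra\,dt\ge0$ for every branch variation $y$.
\item[\bf(iv)] {\sc Regularity:} on $I$ the function $q$ has a representative of bounded variation.
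\end{itemize}
In particular, for the basic branch we have
\begin{equation}\label{full}
\la q(t),\dot{\ox}(t)\ra=\max\big\{\la q(t),v\ra\ \big|\ v\in g(\ox(t),U)-N(\ox(t);C)\big\}=H\quad\text{a.e.}
\end{equation}
\end{theorem}

The cost multiplier in \eqref{adj} equals one, so no nontriviality condition is needed. By (i), near any time $t$ the components of $q$ along $L(\ox(t))$ are Lipschitz and obey the classical adjoint equation. The transversal components may jump at a corner, subject to \eqref{max} and (iii).

\begin{proof} {\bf Step 1:} {\em Construction of $q$.} Take a finite family of elementary variations. By Lemma~\ref{lin}, Theorem~\ref{corr} applies to $(x_\theta,m_\theta,e_\theta)$ for small $\theta$. It gives a weighted process $(\tx,\tm)$ that is admissible in Lemma~\ref{clock} and satisfies
\[
|\tx(T)-x_\theta(T)|+|d(\tm)-T|\le c\|e_\theta\|_I.
\]
Hence $\ph(x_\theta(T))+c\|e_\theta\|_I\ge\ph(\ox(T))$, with a constant $c$ that does not depend on the family. Since $\|\cdot\|_I\le\|\cdot\|_{L^1}$, Lemma~\ref{lin} yields \eqref{calm} for the norm $\|\cdot\|_I$.

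Take $\xi$ and $Q$ from Lemma~\ref{hb}. Then $Q(e)=\int_0^T\la q,e\ra\,dt$ with $\|q\|_{L^\infty}\le c$. If $y$ is smooth and supported in the interior of $I$, then $|Q(\dot y)|\le c\|\dot y\|_I=c\max|y|$. This proves (iv).

\smallskip\noindent{\bf Step 2:} {\em Variations of the state.} Put $p(t):=-\xi+\int_t^TA^*q\,ds$, which satisfies \eqref{adj}. For $w=(y,0,0)$, integration by parts turns \eqref{mult} into
\[
0\le\la\xi,y(T)\ra+\int_0^T\la q,\dot y-Ay\ra\,dt=\int_0^T\la q-p,\dot y\ra\,dt.
\]
For branch variations this is the last assertion of (iii). For $y=\pm\alpha v$ it gives $\int_0^T\la q-p,v\ra\dot\alpha\,dt=0$, so $\la q-p,v\ra$ is constant on the components of $O_v$. If a component contains $T$, we may take $\alpha$ supported in it with $\alpha(T)=1$, and the constant vanishes. This proves (i).

\smallskip\noindent{\bf Step 3:} {\em Variations of the control and the clock.} Put $H:=Q(\og)/T$. By \eqref{mult}, $Q(g(\ox,m))\le HT$ when $m$ has bounded weights and $d(m)=T$. By homogeneity,
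\begin{equation}\label{ham}
Q\big(g(\ox,m)\big)\le H\,d(m)\quad\text{for all }m\text{ with bounded weights}.
\end{equation}
Take $m={\bf1}_E\delta_u$, where $E$ is measurable and $u$ runs through a countable dense subset of $U$. We get $\max_{u\in U}\la q,g(\ox,u)\ra\le H$ a.e. Since the mean value of $\la q,\og\ra$ is $H$, this proves \eqref{max}.

\smallskip\noindent{\bf Step 4:} {\em Variations of the reaction.} By \eqref{mult}, $\int_0^T\la q,\nu-\on\ra\,dt\ge0$ for all bounded selections $\nu$ of $K$. Taking $\nu=(1\pm{\bf1}_E)\on$ gives the equality in \eqref{comp}. Taking $\nu=\on+{\bf1}_E\,{\rm proj}_{K(t)}v$, with $v$ in a countable dense subset of $\R^n$, gives the inequality. Finally, \eqref{full} follows from \eqref{max} and \eqref{comp}.
\end{proof}

The main theorem of \cite{cmn} is contained in the case $R=\emptyset$.

\begin{corollary}\label{convex} Let $C=\{x\mid\la x^j_*,x\ra\le c_j,\ j=1,\ldots,s\}$, and let $(\ox,\ou)$ be a $W^{1,2}\times L^2$-local minimizer of $(P)$ satisfying {\rm(H1)} and {\rm(H2)}. Write $\on(t)=\sum_j\eta^j(t)x^j_*$ in any way with $\eta^j(t)\ge0$ and with $\eta^j(t)=0$ for inactive $j$. Then there are a Lipschitz arc $p$ and a finite vector measure $\gamma$ such that
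\[
q(t):=p(t)-\gamma\big((t,T]\big)
\]
satisfies \eqref{adj}, \eqref{max} and \eqref{full}. The measure $\gamma$ vanishes on the set of times at which no constraint is active. For a.e.\ $t$,
\begin{equation}\label{cs}
\la x^j_*,\ox(t)\ra=c_j\ \Longrightarrow\ \la x^j_*,q(t)\ra\ge0,\qquad\eta^j(t)>0\ \Longrightarrow\ \la x^j_*,q(t)\ra=0.
\end{equation}
If $g$ is differentiable in $u$ along the pair, then $\nabla_ug(\ox(t),\ou(t))^*q(t)$ is a regular, and hence a limiting, normal to $U$ at $\ou(t)$ for a.e.\ $t$.
\end{corollary}

\begin{proof} By Proposition~\ref{relax}, Theorem~\ref{main} applies with $I=[0,T]$ and the basic branch. Take $q$ right continuous on $[0,T)$, put $q(T):=p(T)$, and let $\gamma:=d(q-p)$ on $(0,T]$. At interior points $L(x)=\R^n$, so (i) gives the assertion about $\gamma$. Condition \eqref{comp} gives the first implication in \eqref{cs}. It also shows that the nonnegative terms $\eta^j\la x^j_*,q\ra$ sum to zero, which gives the second. The last assertion is Fermat's rule for \eqref{max}.
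\end{proof}

These relations include those of \cite[Theorem~7.1]{cmn}, with $\lambda=1$ and $\eta^j(T)=0$, after one correction. The arXiv version has $c_j$ in place of the last zero in \eqref{cs}, and this cannot hold in general. For example, let $C=(-\infty,1]$, $x_0=1$, $g=u$ and $U=[1,3]$. The control $\ou\equiv2$ is optimal and has $\eta=2$, while the normal cone condition on $U$ forces $q=0$.

We now drop the qualification condition (H3). Recall that the elements of $(L^\infty)^*$ are finitely additive measures.

\begin{theorem}\label{fj} Let $C$ be any finite union of convex polyhedra, and let $(\ox,\ou)$ be a relaxed local minimizer of $(P)$ satisfying {\rm(H1)} and {\rm(H2)}. Suppose that $\nabla_xg$ exists and is continuous on $\R^n\times U$, and that ${\rm int}\co g(\ox(t),U)\ne\emptyset$ for all $t$. Then for every branch there are $\lambda\in\{0,1\}$, $\xi\in\partial\ph(\ox(T))$ and $Q\in L^\infty([0,T];\R^n)^*$ with $(\lambda,Q)\ne0$ such that:
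\begin{itemize}
\item[\bf(i)] $\lambda\la\xi,y(T)\ra+Q(\dot y-Ay)$ is zero for tangential variations and nonnegative for branch variations.
\item[\bf(ii)] Inequality \eqref{ham} holds with $H=Q(\og)/T$.
\item[\bf(iii)] $Q(\nu)\ge Q(\on)=0$ for all bounded measurable selections $\nu$ of $K$.
\item[\bf(iv)] Near every controllable time, $Q$ is represented by a bounded function.
\end{itemize}
\end{theorem}

\begin{proof} {\bf Step 1:} {\em An interior control.} Near any given time, choose $n+1$ control values with affinely independent velocities and take their barycenter. By compactness we obtain a piecewise constant relaxed control $m^0$ and a number $r>0$ such that
\begin{equation}\label{fat}
g(x,m^0(t))+v\in\co g(x,U)\quad\text{whenever }|x-\ox(t)|\le r\text{ and }|v|\le r.
\end{equation}
In particular, the convex cone $\Lambda\cal W$ has interior points in $L^\infty$.

\smallskip\noindent{\bf Step 2:} {\em The multipliers.} If $\Lambda{\cal W}\ne L^\infty$, separation gives $Q\ne0$ with $Q\ge0$ on $\Lambda\cal W$. In this case we take $\lambda=0$ and any $\xi\in\partial\ph(\ox(T))$.

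Suppose that $\Lambda{\cal W}=L^\infty$. Then there is $w'\in\cal W$ such that $w^0:=w'+(0,m^0-\om,0)$ satisfies $\Lambda w^0=0$. Fix a finite family of elementary variations and a number $\beta>0$. For $\theta\ne0$ put
\[
\sigma:=r^{-1}\|\Lambda w_\theta\|_{L^\infty}+\beta|\theta|,\qquad(x,m,\nu):=(\ox,\om,\on)+w_\theta+\sigma w^0.
\]
Apply Lemma~\ref{lin} to the family enlarged by the elementary variations that make up $w^0$. For small $\theta$ we get an approximate process whose defect satisfies
\[
\|e\|_{L^\infty}\le\|\Lambda w_\theta\|_{L^\infty}+o(|\theta|)\le r\sigma.
\]
Also $m\ge\sigma m^0$, because the coefficient of $\om$ in $m$ is nonnegative. By \eqref{fat} there is a relaxed control $m^1$ with $g(x,m^1)=g(x,m^0)+e/\sigma$. Thus $x$ is an exact trajectory of the weighted control $m+\sigma(m^1-m^0)$, whose elapsed time is $T$.

Lemma~\ref{clock} gives $\ph(x(T))\ge\ph(\ox(T))$. Hence $\ph(x_\theta(T))+c\sigma\ge\ph(\ox(T))$, where $c$ depends only on $\ph$ and $w^0$. Since $\beta$ is arbitrary, \eqref{calm} holds for the $L^\infty$ norm. We take $\lambda=1$, and $\xi$ and $Q$ from Lemma~\ref{hb}.

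In both cases $\lambda\la\xi,y(T)\ra+Q(\Lambda w)\ge0$ on $\cal W$. Inserting the elementary variations gives (i)--(iii).

\smallskip\noindent{\bf Step 3:} {\em Regularity.} Let $t^*$ be controllable, let $V$ be a short closed interval that is a neighborhood of $t^*$ in $[0,T]$, and let $v\in L(\ox(t^*))$. For a bounded scalar function $b$ vanishing outside $V$, let $\bar b$ be its mean value over $V$, and put $\alpha(t):=\int_0^t(b-\bar b{\bf1}_V)ds$. Then $\alpha v$ is a tangential variation with $\alpha(T)=0$. By (i),
\[
|Q(bv)|=|\bar b\,Q({\bf1}_Vv)+Q(\alpha Av)|\le c\|b\|_{L^1}.
\]
By Lemma~\ref{sel}, a bounded function $e$ vanishing outside $V$ can be written as $g(\ox,m)+\ell$, where $\ell(t)\in L(\ox(t^*))$ and $\|m(t)\|+|\ell(t)|\le c|e(t)|$. Together with (ii), this gives $Q(e)\le c\|e\|_{L^1}$. Applying the same bound to $-e$ proves (iv).
\end{proof}

\section{Examples}

The first example shows how the constancy of the Hamiltonian carries information across a reentrant corner.

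\begin{example} Let $C$ be the set \eqref{L}, and let
\[
g=(u,-1),\quad U=[1,2],\quad x_0=(-1,0),\quad T=2,\quad\ph(x)=x_1+2x_2.
\]
Here $R=\{0\}$ and $N(0;C)=\R^2_-$. By Proposition~\ref{edge}, (H3) holds along every trajectory. A global minimizer exists by Lemma~\ref{geo}(b), and it is a relaxed one because $g(x,U)$ is convex. It slides along $x_2=0$ until some time $t^*\in[1/2,1]$ and then moves in the interior of $C$.

For $t>t^*$, Theorem~\ref{main}(i) gives $q=p=(-1,-2)$. So $\ou=1$ there and $H=1$. For $t<t^*$ we have $\on=(0,-1)$, and \eqref{comp} gives $q_2=0$. Now \eqref{max} with $H=1$ forces $q=(1/2,0)$ and $\ou=2$. Thus $t^*=1/2$, and the conditions determine the optimal control uniquely.
\end{example}

The other two examples use the following union of a half-space and two half-planes in $\R^3$:
\[
D:=\{z_3\ge0\}\cup F_1\cup F_2,\quad F_1:=\{z_2=0,\ z_1+z_3\ge0\},\quad F_2:=\{z_1=0,\ z_2+z_3\ge0\}.
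\]
Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis. We have $D+\R_+\mathbf e_3=D$, and $\pm\mathbf e_1$, $\pm\mathbf e_2$, $-\mathbf e_3$ occur as proximal normals. Hence $N(0;D)=\{\nu\mid\nu_3\le0\}$. Every solution of $\dot z\in f-N(z;D)$ satisfies, for a.e.\ $t$,
\begin{equation}\label{fin}
\dot z=0\ \text{ and }\ f_3\le0\quad\text{if }z=0,\qquad\dot z_1+\dot z_2\ge\min\{f_1,f_2,f_1+f_2\}\quad\text{if }z\ne0.
\end{equation}
To see the second relation, consider first the nonzero points of $F_1\cap\{z_3\le0\}$. Near them $D$ coincides with $\{z_3\ge0\}\cup F_1$, which is stable under adding $\R_+\mathbf e_1$. So the normals there have $\nu_1\le0$, and $\dot z_1\ge f_1$, $\dot z_2=0$ at almost all the corresponding times. The case of $F_2$ is symmetric. At all other nonzero points the normals are multiples of $\mathbf e_3$.

\begin{example}[no adjoint of bounded variation] Let $C=D\times\R^2$, $x=(z,y_1,y_2)$, $x_0=0$, $T=1$, $U=[-1,1]^4$ and $\ph=z_1+z_2+y_2$. With $\psi(s):=\sin^2(1/s)$ and $\psi(0):=0$, put
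\[
g:=\big(u_1,\ u_2,\ u_3+y_1^4u_4,\ 1,\ 2-u_1-u_2+|u_3|-y_1^4\psi(y_1)u_4\big).
\]
This mapping is ${\cal C}^1$ in $x$, and all times are controllable. Along any relaxed process $y_1(t)=t$. By \eqref{fin}, $\frac d{dt}\ph(x)\ge1-t^4\psi(t)\ge0$ where $z\ne0$. Where $z=0$ we have $\frac d{dt}\ph(x)\ge-\psi(t)f_3\ge0$, with $f_3$ the third component of $g(x,m)$.

Hence the pair $\ou=(1,1,0,0)$, $\ox(t)=(0,t,0)$, whose cost is zero, is a global relaxed minimizer. Theorem~\ref{main}(i) gives $q_{y_2}=-1$. Maximization with respect to $u_4$ then forces
\[
q_{z_3}(t)=-\sin^2(1/t)\quad\text{a.e.}
\]
So the bounded variation in Corollary~\ref{convex} does not extend to nonconvex polyhedra, even under (H3).
\end{example}

\begin{example}[no integrable adjoint without (H3)] Let $C=D\times\R$, $x=(z,y)$, $x_0=(0,-1)$, $T=1$, and
\[
g:=(u_1,\ u_2,\ u_3+y,\ u_4),\qquad U:=[1,3]^2\times[0,1]\times[0,2],\qquad\ph:=2(z_1+z_2)-y.
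\]
Along any relaxed process, \eqref{fin} shows that $z\ne0$ a.e.\ on $\{y>0\}$. Therefore
\[
y(1)\le2\,{\rm meas}\{y>0\}\le2\,{\rm meas}\{z\ne0\}\le2\big(z_1(1)+z_2(1)\big).
\]
Hence the pair $\ou(t)=(2,2,(1-t)/2,1)$, $\ox(t)=(0,t-1)$, whose cost is zero, is a global relaxed minimizer. The control is smooth, $g$ is linear, $\nabla_ug$ is the identity, and $U$ is convex.

Suppose that (i) and (ii) of Theorem~\ref{main} held with an integrable $q$ and with $-p(1)=\lambda\nabla\ph$ for some $\lambda\ge0$. Since $\ou(t)\in{\rm int}\,U$ for $t<1$, condition \eqref{max} gives $q=0$ a.e., so $p$ is constant. Then (i), applied in the $y$-direction, gives $0=q_y=p_y=\lambda$.

Thus there is no nontrivial pair $(\lambda,q)$ with $q$ integrable. Assumption (H3) cannot be deleted from Theorem~\ref{main}, even if abnormal multipliers are admitted. Theorem~\ref{fj} applies to this problem, and its functional $Q$ is not represented by any integrable function.
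\end{example}

\end{document}
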